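# A short proof of the Hölder open mapping theorem of Khanh and Luan and the inconsistency of its hypotheses

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the open mapping theorem of Khanh and Luan for mappings of finite dimensional spaces which are locally Hölder of degree $\alpha$, $0<\alpha<1$. The proof shows that the theorem holds vacuously: unless the target space is zero, its hypotheses contradict one another. The two multiplier rules derived from it hold, under their regularity assumptions, whether or not the point considered is optimal.

## 1. Introduction

Open mapping theorems are a standard source of multiplier rules in nonsmooth optimization. Such theorems accompany, for instance, the screens of Halkin [3] and the generalized derivatives of Pourciau [7]. To reach problems whose data are only Hölder continuous, Khanh and Luan introduced Hölder subgradients in [4] and stated an open mapping theorem for them in [5, Theorem 3.1].

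The argument in [5], the only one known to us, exhausts a convex set by compact convex sets and applies Ekeland's variational principle [2] on each. It then uses a constrained minimum condition, a chain rule, generalized convex hulls and a limit of multipliers. The present note proves the same statement from the definitions and the fact that a continuous function attains its minimum on a closed interval. The idea is that a linear term has no effect on a directional derivative of order $\alpha<1$. Subtracting a chord therefore gives, on every segment, a point where the derivative along the segment is nonnegative. The semicontinuity hypothesis of the theorem carries this sign to the base point, while the separation hypothesis demands the opposite sign there.

Two comments are in order. The first concerns the nature of the proof. No assumption is added and the conclusion is unchanged, but we prove the theorem by showing that no mapping into a nonzero space satisfies its assumptions. In particular, Example 3.1 of [5], which is said there to satisfy them, does not. We locate the error in Section 3.

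The second concerns earlier work. Subtracting a chord is the classical device behind the mean value theorem and its versions for Dini derivatives. The closest result we know is that of Prodanov [8, Theorem 3]: for a function of one variable, a one-sided limit of difference quotients of order less than one vanishes where it is continuous. That paper also has a fractional form of Rolle's theorem. Related results on the size of exceptional sets are due to Chen, Yan and Zhang [1] and to Mozolyako and Nicolau [6]. Proposition 3.1 below is a set-valued counterpart of Prodanov's statement, in which no limit is assumed to exist.

## 2. Two facts on Hölder subgradients

In what follows $X$ is a finite dimensional normed space, $U\subset X$ is open, $Y=R^m$ with scalar product $(\cdot,\cdot)$, and $0<\alpha<1$. A mapping $F$ on $U$ is *locally Hölder* if each point of $U$ has a neighborhood on which $\|F(x)-F(z)\|\leqslant K\|x-z\|^\alpha$ for some $K$. For $f\colon U\to R$ put

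$$f_\alpha(x;v)=\limsup_{\lambda\downarrow0}\frac{f(x+\lambda v)-f(x)}{\lambda^\alpha}.$$

Let $\Phi^\alpha$ be the space of continuous odd functionals on $X$ which are positively homogeneous of degree $\alpha$, with the norm $\|\varphi\|_\alpha=\sup_{v\ne0}|\varphi(v)|/\|v\|^\alpha$.

DEFINITION 2.1 [4], [5]. The Hölder subgradients of $f\colon U\to R$ and of $F=(f^1,\dots,f^m)\colon U\to Y$ at $x$ are

$$\partial_\alpha f(x)=\{\varphi\in\Phi^\alpha:\ \varphi(v)\leqslant f_\alpha(x;v)\text{ for all }v\in X\},$$

$$\partial_\alpha F(x)=\partial_\alpha f^1(x)\times\dots\times\partial_\alpha f^m(x).$$

We write $\partial_\alpha F(x)(v)=\{\theta(v):\theta\in\partial_\alpha F(x)\}\subset Y$.

The first lemma takes the place of the maximum formula of [4] (property 2 in [5]).

LEMMA 2.1. *If $f\colon U\to R$ is locally Hölder and $\partial_\alpha f(x)\ne\emptyset$, then there is $\psi\in\partial_\alpha f(x)$ such that $\psi(v)\geqslant0$ whenever $f_\alpha(x;v)\geqslant0$.*

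Proof. Put $p=f_\alpha(x;\cdot)$. For small $\lambda$ the difference quotients in two directions $v,w$ differ by at most $K\|v-w\|^\alpha$. Since $p(0)=0$, it follows that $p$ is finite and continuous. Rescaling $\lambda$ shows that $p$ is positively homogeneous of degree $\alpha$. Hence

$$\psi(v)=\min\{p(v),0\}-\min\{p(-v),0\}$$

defines an element of $\Phi^\alpha$, and $\psi(v)\geqslant0$ whenever $p(v)\geqslant0$.

It remains to check that $\psi\leqslant p$. As $p$ majorizes an odd functional, $p(v)+p(-v)\geqslant0$. So if $p(-v)<0$, then $p(v)>0$ and $\psi(v)=-p(-v)\leqslant p(v)$. Otherwise $\psi(v)=\min\{p(v),0\}\leqslant p(v)$. ■

LEMMA 2.2. *Let $f\colon U\to R$ be continuous, $x_0\in U$ and $v\in X$. Then there are arbitrarily small $t\geqslant0$ with $f_\alpha(x_0+tv;v)\geqslant0$.*

Proof. For small $\delta>0$ choose $c\in R$ so that $h(t)=f(x_0+tv)-ct$ satisfies $h(0)=h(\delta)$. Then $h$ attains its minimum over $[0,\delta]$ at some $t<\delta$. For $x=x_0+tv$ and $0<\lambda\leqslant\delta-t$, the inequality $h(t+\lambda)\geqslant h(t)$ reads

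$$\frac{f(x+\lambda v)-f(x)}{\lambda^\alpha}\geqslant c\lambda^{1-\alpha}.$$

The right side tends to $0$ as $\lambda\downarrow0$, because $\alpha<1$. ■

## 3. The Hölder open mapping theorem

The theorem involves two further notions.

DEFINITION 3.1 [5]. A multifunction $\Gamma\colon X\to2^Y$ is *zero-separable* on $D\subset X$ if to every unit vector $e\in Y$ there corresponds $v\in D$ with $(e,y)<0$ for all $y\in\Gamma(v)$.

Let $L$ be a subspace of $X$ and $x_0\in U\cap L$. The multifunction $x\mapsto\partial_\alpha f(x)$ is *upper Hausdorff semicontinuous* (u.H.s.c.) on $L$ at $x_0$ if, for every $\varepsilon>0$ and all $x\in L$ close enough to $x_0$, each element of $\partial_\alpha f(x)$ is at distance less than $\varepsilon$ from some element of $\partial_\alpha f(x_0)$.

PROPOSITION 3.1. *Let $f\colon U\to R$ be locally Hölder. Suppose that $\partial_\alpha f(x)\neq\emptyset$ for all $x\in L$ in a neighborhood of $x_0$, and that $\partial_\alpha f$ is u.H.s.c. on $L$ at $x_0$. Then some element of $\partial_\alpha f(x_0)$ vanishes on $L$.*

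Proof. Fix $v\in L$ and $\varepsilon>0$. By Lemma 2.2 there are points $x\in L$ arbitrarily close to $x_0$ with $f_\alpha(x;v)\geqslant0$. Take one close enough for both hypotheses to apply. Lemma 2.1 gives $\psi\in\partial_\alpha f(x)$ with $\psi(v)\geqslant0$, and semicontinuity gives $\varphi\in\partial_\alpha f(x_0)$ with $\|\varphi-\psi\|_\alpha<\varepsilon$. Thus

$$f_\alpha(x_0;v)\geqslant\varphi(v)\geqslant\psi(v)-\varepsilon\|v\|^\alpha\geqslant-\varepsilon\|v\|^\alpha. \tag{1}$$

Hence $f_\alpha(x_0;v)\geqslant0$ for all $v\in L$. By Lemma 2.1, some element of $\partial_\alpha f(x_0)$ is nonnegative on $L$. Being odd, it vanishes on $L$. ■

The next statement, without its last sentence, is Theorem 3.1 of [5].

THEOREM 3.1. *Let $U\subset X$ be open, $C\subset X$ convex, $L\subset X$ a subspace and $x_0\in U\cap\bar C\cap L$. Let $F=(f^1,\dots,f^m)\colon U\to Y$ be locally Hölder of degree $\alpha$, $0<\alpha<1$. Consider the conditions*

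(a) *$\emptyset\ne\partial_\alpha(-F)(x)\subset-\partial_\alpha F(x)$ for all $x\in L$ in a neighborhood of $x_0$;*

(b) *each $\partial_\alpha f^i$ is u.H.s.c. on $L$ at $x_0$;*

(c) *$\partial_\alpha F(x_0)(\cdot)$ is zero-separable on $C\cap L-x_0$.*

*If they hold, then $F(x_0)\in\operatorname{int}F(U\cap C)$. In fact, for $m\geqslant1$ they never hold together.*

Proof. Let $m\geqslant1$. By (a) and (b), Proposition 3.1 applies to each $f^i$. Hence $0\in\partial_\alpha F(x_0)(v)$ for every $v\in L$. Since $C\cap L-x_0\subset L$, condition (c) gives $(e,0)<0$ for a unit vector $e$, which is impossible.

If $m=0$, the conclusion says only that $U\cap C\ne\emptyset$, and this follows from $x_0\in U\cap\bar C$. ■

The rest of this section is commentary and is not needed for the proof.

REMARK 3.1. Condition (b) enters only in (1), through the values of $\varphi$ and $\psi$ at one vector of $L$. So the inconsistency persists if (b) is read in a weaker sense, with the functionals restricted to $L$ or with pointwise convergence in place of the norm of $\Phi^\alpha$.

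EXAMPLE 3.1. Put $\sigma(s)=|s|^\alpha\operatorname{sgn}s$. After a linear change of coordinates, Example 3.1 of [5] is

$$F(s,t)=\sigma(s)+\sigma(t),\qquad U=C=R^2,\qquad L=R\times\{0\},\qquad x_0=0.$$

An odd functional majorizes no odd functional other than itself. So whenever $F_\alpha(x;\cdot)$ belongs to $\Phi^\alpha$, it is the only element of $\partial_\alpha F(x)$. This gives

$$\partial_\alpha F(0,0)=\{F\},\qquad \partial_\alpha F(s,0)=\{(u,w)\mapsto\sigma(w)\}\quad\text{for }s\ne0,$$

in agreement with the computation in [5]. But at $(1,0)\in L$ these two functionals take the values $1$ and $0$, however small $s$ is. Thus (b) fails, contrary to the claim in [5].

This mapping does satisfy (a) and (c), and in the scalar case that is enough.

PROPOSITION 3.2. *In the setting of Theorem 3.1, let $m=1$. Then* (a) *and* (c) *imply $F(x_0)\in\operatorname{int}F(U\cap C)$.*

Proof. By (c) there are $v,w\in C-x_0$ such that every element of $\partial_\alpha F(x_0)$ is negative at $v$ and positive at $w$. By (a), every element of $\partial_\alpha(-F)(x_0)$ is negative at $w$, and both sets are nonempty. Lemma 2.1 yields $F_\alpha(x_0;v)<0$ and $(-F)_\alpha(x_0;w)<0$. So for small $\lambda>0$,

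$$F(x_0+\lambda v)<F(x_0)<F(x_0+\lambda w).$$

Let $B\subset U$ be an open ball about $x_0$. For small $\lambda$ both $x_0+\lambda v$ and $x_0+\lambda w$ lie in $B\cap\bar C$. By continuity, the interval $F(B\cap C)$ contains numbers on both sides of $F(x_0)$. ■

Already for $m=2$, deleting (b) makes the theorem false.

EXAMPLE 3.2. Let $X=Y=U=C=L=R^2$, $x_0=0$, $F(0,0)=0$ and, elsewhere,

$$F(s,t)=(s^2+t^2)^{(\alpha-3)/2}\bigl(s\max\{s^2-t^2,0\},\ t\max\{t^2-s^2,0\}\bigr).$$

This mapping is odd, positively homogeneous of degree $\alpha$, and locally Lipschitz away from $0$. It is also Hölder. Indeed, by homogeneity it suffices to consider $\|z\|\leqslant\|x\|=1$, and there one uses a Lipschitz bound if $\|x-z\|\leqslant1/2$ and boundedness otherwise.

We have $\partial_\alpha(\pm F)(0)=\{\pm F\}$ and $\partial_\alpha(\pm F)(x)=\{0\}$ for $x\ne0$, so (a) holds. The range of $F$ is the union of the two coordinate axes. Hence (c) holds, although the range has no interior point.

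## 4. Consequences for necessary conditions of optimality

In [5] the open mapping theorem is applied to the problem

$$\begin{aligned}&\text{minimize } g_0(x)\text{ over }x\in\Omega,\\ &g_i(x)\leqslant0\quad(-\mu\leqslant i\leqslant-1),\qquad g_i(x)=0\quad(1\leqslant i\leqslant n),\end{aligned}\tag{P}$$

where $\Omega\subset X$ is convex and the $g_i$ are defined on $U$. For $\beta=(\beta_{-\mu},\dots,\beta_n)$ write $S_\beta=\sum_i\beta_i\,\partial_\alpha g_i(x_0)$.

Theorems 4.3 and 4.4 of [5] assume that $x_0$ is a local solution and that each $g_i$ is locally Hölder and satisfies (a) and (b) with $L=X$. The former, for $\Omega=X$, provides a unit vector $\beta$ such that $0$ lies in a generalized convex hull of $S_\beta$. The latter provides a unit vector $\beta$ such that for each $v\in\Omega$ some $\xi\in S_\beta$ has $\xi(v-x_0)\geqslant0$. Both conclusions follow from $0\in S_\beta$, so both theorems are contained in the next one.

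THEOREM 4.1. *Let each $g_i$ be locally Hölder of degree $\alpha$, $0<\alpha<1$. Suppose that each $\partial_\alpha g_i$ has nonempty values in a neighborhood of $x_0\in U$ and is u.H.s.c. on $X$ at $x_0$. Then $0\in S_\beta$ for every $\beta$, whether or not $x_0$ solves* (P).

Proof. Proposition 3.1 with $L=X$ gives $0\in\partial_\alpha g_i(x_0)$ for every $i$. ■

Under their regularity assumptions, therefore, the two multiplier rules do not distinguish solutions from other points.
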